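# Stable decoding of rigid clouds: the optimal Lipschitz constant is quadratic in the number of unordered points

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model almost never outputs an exact value of an invariant. Hence an invariant can serve as a coordinate system only if every latent value can be decoded continuously. We determine the best possible stability of such decoding for clouds of $m$ unordered points under rigid motion. In every fixed dimension $n\ge2$, the space of these clouds is an absolute Lipschitz retract whose optimal constant has order $m^2$. The upper bound covers all symmetric and degenerate clouds and gives polynomial-time interpolation, averaging and morphing. The lower bound holds for every encoder, in any latent dimension and with any running time. We also construct an exact polynomial-time autoencoder with $O(m^3\log m)$ coordinates and polynomial Lipschitz constants, whose decoder accepts every vector.

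## 1. Importance of decoders that accept every latent value

A *cloud* is a multiset of $m\ge2$ points in $\mathbb R^n$. We list its points as columns of a matrix $X\in V_n=\mathbb R^{n\times m}$ and set $\|X\|=\max_i|x_i|$. Orthogonal maps $g$ act on the left, and permutations $\sigma\in S_m$ act on the right.

Classes of clouds under rigid motion form the *Cloud Rigid Space* $\mathrm{CRS}=\mathrm{CRS}(\mathbb R^n;m)$. A *representative* of a class is a matrix of its points with the center of mass at $0$. Classes $A,B$ with representatives $X,Y$ have the distance
$$d(A,B)=\min_{g\in \mathrm{SO}(n),\ \sigma\in S_m}\|gX\sigma-Y\|.$$
Minimizing also over translations changes $d$ by a factor of at most 2. The class $[X]$ of an arbitrary matrix satisfies $d([X],[Y])\le2\|X-Y\|$.

The paper that introduced the Nested Distributed Projection (Anonymous, n.d.), called the *NDP paper* below, asks for coordinates on CRS that behave like latitude and longitude. They should be complete, bi-Lipschitz and computable, and one should be able to sample them and reconstruct a cloud. The model case is the convex cone of side lengths of triangles.

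That paper proves inverse Lipschitz continuity for $n=2$. Its realizability theorem describes one point-based representation, which depends on a choice of base points. A noisy value of the full invariant generally belongs to no cloud, and replacing it with a nearest realizable value is discontinuous. The generative goal therefore needs the following conditions.

**Problem 1.1.** *Find a convex set $Z$ in a normed space, an encoder $I:\mathrm{CRS}\to Z$ and a decoder $D:Z\to\mathrm{CRS}$ with the properties below, making $\lambda\mu$ as small as possible.*

***(a) Total realizability:*** *$D$ is defined on all of $Z$, and $D(I(A))=A$.*

***(b) Lipschitz encoding:*** *$\|I(A)-I(B)\|\le\lambda\, d(A,B)$.*

***(c) Lipschitz decoding:*** *$d(D(z),D(z'))\le\mu\|z-z'\|$.*

***(d) Computability:*** *for fixed $n$, both maps take polynomial time.*

Conditions (a,b,c) imply that $I$ is complete and bi-Lipschitz. The product $\lambda\mu$ is unchanged by rescaling $Z$ and measures how much a latent error can be amplified.

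**Contributions.** For every fixed $n\ge2$, the smallest $\lambda\mu$ has order $m^2$ (Corollary 5.2). More generally, every Lipschitz map from a subset of any metric space to CRS extends to the whole space with a loss of $O(m^2)$, which is optimal. Theorem 5.3 solves Problem 1.1 with $Z=\mathbb R^N$ and polynomial $N,\lambda,\mu$. Theorem 3.1 shows that non-realizable latent values are unavoidable for $m\ge4$ points in the plane or in 3-space.

## 2. Past work on invariants and retractions

**Bi-Lipschitz invariants** are known for ordered clouds under isometry (Derksen, 2024) and for permutations alone (Dym et al., 2025). For rigid motion and permutations together, Widdowson & Kurlin (2023) obtained complete Lipschitz invariants. Sverdlov et al. (2025) built bi-Lipschitz models in the plane and, under additional assumptions, in higher dimensions. These results control the inverse map only on realizable values.

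**Canonical forms** generally cannot be continuous (Dym et al., 2024), though they can be locally Lipschitz almost everywhere (Sanchez et al., 2026). Our encoder consists of globally Lipschitz maps, most of which return a representative of any given cloud. It uses finite differences of a variant of max filters (Cahill et al., 2024). Its analysis adapts the isolation argument of Mulmuley et al. (1987).

**Lipschitz retractions without rotations** go back to Almgren (2000), who embedded unordered tuples as a Lipschitz retract of a Euclidean space. See also Goblet (2009) and Theorems 1.7 and 2.1 of De Lellis & Spadaro (2011). The closest recent work is Kovalev (2026), which treats symmetric products of absolute Lipschitz retracts through quotients by finite permutation groups. Separating values at large gaps, as we do in Appendix C, comes from this line of work. Our main new steps, Theorems 3.3 and 4.2, concern the continuous group of rotations.

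**General extension theory** includes the theorems of Lang & Schlichenmaier (2005) and the local Lipschitz contractibility of Alexandrov spaces (Mitsuishi & Yamaguchi, 2014). These results give no explicit dependence on $m$. We know of no earlier polynomial bound for the extension constant of CRS.

**The topology of shape spaces** was studied for ordered points by Kendall et al. (1999) and Hausmann & Rodriguez (2004). Theorem 3.1 applies standard arguments of this kind to unordered points.

## 3. Obstructions to geographic coordinates

**Theorem 3.1** (no convex parametrization). *For $n\ge2$ and $m\ge\max\{4,n+1\}$, the space $\mathrm{CRS}(\mathbb R^n;m)$ is not homeomorphic to a convex subset of a normed space.*

So $Z$ must be larger than $I(\mathrm{CRS})$. The cost of decoding the extra values comes from a very short loop.

**Example 3.2** (two polygons). *In $\mathbb C$, take the vertices of a regular $p$-gon of radius 1 and a concentric regular $q$-gon of radius 2, where $q=p+1$. Turn the outer polygon through the angle*
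$$\frac{2\pi}{pq}=\frac{2\pi}{p}-\frac{2\pi}{q}.$$
*The result is the original cloud rotated through $2\pi/p$. This motion is therefore a closed loop in CRS of length at most $4\pi/(pq)$. Appendix A shows that the loop cannot be contracted in the ball of radius $1/4$ around its starting point.*

**Theorem 3.3** (quadratic lower bound). *Let $n\ge2$ and $m\ge3n$. Let $Z$ be a convex set in a normed space, and let $I:\mathrm{CRS}\to Z$ be $\lambda$-Lipschitz. Suppose that a continuous map $D:Z\to\mathrm{CRS}$ satisfies $d(D(z),A)\le\mu\|z-I(A)\|$ for all $z$ and $A$. Then*
$$\lambda\mu\ge\frac{(m-3n)^2}{64\pi}.$$

Conditions 1.1(a,c) imply the assumption on $D$. If $I$ is isometric, decoding to a nearest realizable value satisfies the same inequality with $\mu=2$. Hence the quadratic loss is caused by the requirement of continuity.

## 4. Straightening clouds and repairing decoders

From now on, $C$ and all constants in $O(\cdot)$ depend only on $n$.

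Times are counted in the real RAM model. One step can evaluate $\exp$, $\log$, a root of a polynomial of bounded degree, or the Gaussian integral of a cubic polynomial over a simplicial cone of dimension at most $n$. As in the NDP paper, symmetric matrices are diagonalized in cubic time.

**Definition 4.1** (features and witnesses). *Let $S_m$ act on a finite set $P$. A* feature *is an $L$-Lipschitz map $F:V_n\to(\mathbb R^P,\|\cdot\|_\infty)$ with $F(0)=0$ and $F(gX\sigma)=F(X)\sigma$ for all $g\in\mathrm O(n)$, $\sigma\in S_m$. Its* cost *is $|P|L$. The cost of a list of features is the sum of their costs.*

*For a list $F$, a triple $(X,T,\varepsilon)$ with $\varepsilon>0$ is* admissible *if there is a* witness *$X_*\in V_n$ such that $\|X-X_*\|\le\varepsilon$ and $\|T-F(X_*)\|_\infty\le\varepsilon$.*

**Theorem 4.2** (straightening). *For every $n\ge1$, there are a feature list $F$, with $O(m^2)$ coordinates and cost $O(m^2)$, and a map $\Phi$ from admissible triples to $V_n$ such that:*

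***(a)*** *$\Phi(gX\sigma,T\sigma,\varepsilon)=g\,\Phi(X,T,\varepsilon)\,\sigma$ for all $g\in\mathrm O(n)$, $\sigma\in S_m$;*

***(b)*** *$\|\Phi(X,T,\varepsilon)-X\|\le C\varepsilon$;*

***(c)*** *$\Phi$ is $C$-Lipschitz for the distance $\Delta=\|X-X'\|+\|T-T'\|_\infty+|\varepsilon-\varepsilon'|$;*

***(d)*** *if $(X,T,\varepsilon)$ and $(X',T,\varepsilon)$ have a common witness, their images differ by an element of $\mathrm{SO}(n)$.*

*For fixed $n$, both $F$ and $\Phi$ are computable in polynomial time.*

Part (d) says that $\Phi$ sends a whole neighborhood of a witness to one rigid class, even if $T$ is not realizable. The Gram matrix alone cannot give such constants: when a cloud is nearly flat, it records the small heights only quadratically.

**Definition 4.3** (rough decoder). *A* rough decoder *on a metric space $Z$ consists of:*

- *an arbitrary map $z\mapsto A_z\in\mathrm{CRS}$;*
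- *a 2-Lipschitz function $r:Z\to[0,\infty)$;*
- *for each 1-Lipschitz $\varphi:\mathrm{CRS}\to\mathbb R$, a 1-Lipschitz* estimate *$\hat\varphi:Z\to\mathbb R$ with $|\hat\varphi(z)-\varphi(A_z)|\le r(z)$.*

The guess $A_z$ may jump, and $r(z)$ measures its uncertainty. The next theorem removes all jumps.

**Theorem 4.4** (repair). *For every rough decoder, there is a $Cm^2$-Lipschitz map $D:Z\to\mathrm{CRS}$ with $d(D(z),A_z)\le Cm^2r(z)$. The value $D(z)$ is computable in polynomial time from $A_z$, $r(z)$ and the estimates at $z$ of $O(m^2)$ fixed polynomial-time functions $\varphi$.*

## 5. Optimal constants and polynomial algorithms

Let $\mathcal P$ be the set of finitely supported probability distributions on CRS with the Earth Mover's Distance (EMD). It is a convex subset of a space with the Kantorovich–Rubinstein norm. The map $A\mapsto\delta_A$ to point masses is isometric.

**Theorem 5.1** (extension, mean and vote). *Fix $n\ge2$.*

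***(a)*** *Any $L$-Lipschitz map $f$ from a non-empty subset $S$ of any metric space $Z$ to CRS has a $Cm^2L$-Lipschitz extension to $Z$. For finite $S$, its value at $z$ is computable in polynomial time from $L$, $f$ and the distances from $z$ to the points of $S$.*

***(b)*** *There is a $Cm^2$-Lipschitz map $\mathrm{Mean}:\mathcal P\to\mathrm{CRS}$ with $\mathrm{Mean}(\delta_A)=A$.*

***(c)*** *For every odd $J$, there is a map $\mathrm{Vote}:\mathrm{CRS}^J\to\mathrm{CRS}$ that is $Cm^2$-Lipschitz for the maximum metric and returns $A$ whenever more than half of its arguments equal $A$.*

*Mean and Vote take time polynomial in $m$ and the number of input clouds.*

Part (a) gives a decoder on the whole latent space for *any* bi-Lipschitz invariant, by extending its inverse. Part (b) gives the morphing $t\mapsto\mathrm{Mean}((1-t)\delta_A+t\delta_B)$. It has speed at most $Cm^2d(A,B)$ and is Lipschitz in both endpoints.

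**Corollary 5.2** (optimal constant). *For fixed $n\ge2$, the infimum of $\lambda\mu$ in Problem 1.1 is $\Theta(m^2)$. The order $m^2$ in Theorem 5.1(a,b) cannot be reduced.*

The next theorem replaces distributions with vectors of a fixed length. We view a vector as $J$ *blocks* $z_j\in V_n$ and use the norm $\max_j\|z_j\|$.

**Theorem 5.3** (exact autoencoder). *Fix $n\ge2$. There are $J=O(m^2\log m)$ and maps $I:\mathrm{CRS}\to\mathbb R^N$, $D:\mathbb R^N\to\mathrm{CRS}$, where $N=nmJ$, such that:*

***(a)*** *$D(I(A))=A$, even after fewer than $J/5$ blocks of $I(A)$ are changed arbitrarily;*

***(b)*** *$d(A,B)\le\|I(A)-I(B)\|\le Cm^{n+2}d(A,B)$;*

***(c)*** *$D$ is $Cm^2$-Lipschitz on all of $\mathbb R^N$;*

***(d)*** *$I$ and $D$ are computable in polynomial time.*

*The parameters of $I$ are drawn at random once. With probability at least $0.99$, they work for all clouds simultaneously.*

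In particular, $I\circ D$ is a Lipschitz retraction onto the set of realizable vectors. The equation $I(D(z))=z$ tests realizability in polynomial time.

## 6. Discussion: conclusions and limitations

For $n=2,3$ and $m\ge4$, rigid clouds have no convex parametrization like that of triangles. In every dimension, however, they form a Lipschitz retract of a convex latent space, and the best constant has order $m^2$.

The optimal order is attained with the latent space $\mathcal P$. The finite-dimensional autoencoder gives only $\lambda\mu=O(m^{n+4})$, and we do not know whether $O(m^2)$ is possible in polynomial dimension. We did not optimize the dependence on $n$.

All bounds are for the worst case, and the lower bound uses highly structured clouds. A decoded cloud can have coincident points and need not be a feasible molecule. We report no experiments.

## References

Almgren, F. J. *Almgren's Big Regularity Paper*. World Scientific, 2000.

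Alt, H., Mehlhorn, K., Wagener, H., and Welzl, E. Congruence, similarity, and symmetries of geometric objects. *Discrete Comput. Geom.*, 3, 1988.

Anonymous. Machine learning on rigid classes of Euclidean clouds of unordered points. Manuscript submitted to ICML, n.d.

Basu, S., Pollack, R., and Roy, M.-F. *Algorithms in Real Algebraic Geometry*. Springer, 2006.

Bredon, G. *Introduction to Compact Transformation Groups*. Academic Press, 1972.

Cahill, J., Iverson, J., Mixon, D., and Packer, D. Group-invariant max filtering. *Found. Comput. Math.*, 2024.

De Lellis, C. and Spadaro, E. Q-valued functions revisited. *Memoirs AMS*, 211, 2011.

Derksen, H. Bi-Lipschitz quotient embedding for Euclidean group actions on data. Preprint, 2024.

Deshpande, A., Rademacher, L., Vempala, S., and Wang, G. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2, 2006.

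Dym, N., Lawrence, H., and Siegel, J. Equivariant frames and the impossibility of continuous canonicalization. In *ICML*, 2024.

Dym, N., Wellershoff, M., Tsoukanis, E., Levy, D., and Balan, R. Quantitative bounds for sorting-based permutation-invariant embeddings. arXiv:2510.22186, 2025.

Goblet, J. Lipschitz extension of multiple Banach-valued functions in the sense of Almgren. *Houston J. Math.*, 35, 2009.

Goldberg, P. and Jerrum, M. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

Hausmann, J.-C. and Rodriguez, E. The space of clouds in Euclidean space. *Experimental Math.*, 13, 2004.

Kato, T. *Perturbation Theory for Linear Operators*. Springer, 1966.

Kendall, D., Barden, D., Carne, T., and Le, H. *Shape and Shape Theory*. Wiley, 1999.

Kovalev, L. Symmetric products and finite subset spaces of absolute Lipschitz retracts. arXiv:2610.10976, 2026.

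Lang, U. and Schlichenmaier, T. Nagata dimension, quasisymmetric embeddings, and Lipschitz extensions. *IMRN*, 2005.

McShane, E. Extension of range of functions. *Bull. AMS*, 40, 1934.

Mitsuishi, A. and Yamaguchi, T. Locally Lipschitz contractibility of Alexandrov spaces and its applications. *Pacific J. Math.*, 270, 2014.

Mulmuley, K., Vazirani, U., and Vazirani, V. Matching is as easy as matrix inversion. *Combinatorica*, 7, 1987.

Sanchez, D. et al. LexiCan: lexicographic canonicalization of point clouds for machine learning applications. arXiv:2610.15171, 2026.

Schneider, R. *Convex Bodies: the Brunn–Minkowski Theory*. Cambridge University Press, 2014.

Sverdlov, Y., Rosen, E., and Dym, N. Toward bilipshiz geometric models. arXiv:2511.11735, 2025.

Vapnik, V. and Chervonenkis, A. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 16, 1971.

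Widdowson, D. and Kurlin, V. Recognizing rigid patterns of unlabeled point clouds by complete and continuous isometry invariants with no false negatives and no false positives. In *CVPR*, 2023.

## Introduction to appendices

Appendix A proves the obstructions. Appendix B constructs the straightening map, Appendix C the decoders, and Appendix D the encoder. For a tuple $f$ of indices, $X_f$ is the matrix of the corresponding columns. The identity matrix is $\mathrm{Id}$.

## A. Proofs for section 3

***Proof of Theorem 3.1.*** By Theorem 5.3, CRS embeds in some $\mathbb R^N$. So a convex set homeomorphic to CRS is finite-dimensional. Its local homology is $\mathbb Z$ in a single degree at relative interior points. At any other point the local homology vanishes, because removing that point leaves a star-shaped set. We find a point of CRS with neither property.

*Case $n=2$.* CRS is the open cone over $\mathbb{CP}^{m-2}/S_m$. The group $S_m$ acts through the connected group $\mathrm U(m-1)$, hence trivially on homology. So the quotient has the rational homology of $\mathbb{CP}^{m-2}$. Since $m\ge4$, the local homology at the apex is non-zero in degrees 3 and 5.

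*Case $n\ge3$.* Take a representative with $x_1=x_2$ such that the distances between $x_2,\dots,x_m$ are non-zero and all different, and the affine span has dimension at least $n-1$. A rotation preserving this cloud preserves each pair of these points. It therefore fixes every point and equals $\mathrm{Id}$.

So the stabilizer in $\mathrm{SO}(n)\times S_m$ is generated by the transposition $(12)$. It fixes the tangent space of the orbit, and its $(-1)$-eigenspace $\{(v,-v,0,\dots,0)\}$ has dimension $n$. By the slice theorem (Bredon, 1972), CRS is locally $\mathbb R^k\times(\mathbb R^n/\pm1)$ for some $k$. The local homology is the shifted reduced homology of $\mathbb{RP}^{n-1}$, which contains $\mathbb Z/2$. □

***Proof of Theorem 3.3.*** Set $p=\lfloor(m-3n+5)/2\rfloor\ge2$ and $q=p+1$. Place the polygons of Example 3.2 in the plane of $e_1,e_2$. For each $j=3,\dots,n$, add one point at $2\cdot3^je_j$ and two points at $-3^je_j$. If one more point is needed, put it at $0$. The resulting cloud $A_0$ has its center of mass at $0$.

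Let $A_t$ be obtained by turning the outer polygon through $t\in[0,2\pi/(pq)]$. This is a closed loop, and $d(A_t,A_0)\le4\pi/(pq)$.

We define a continuous map $\psi$ from the ball $\mathcal B=\{B:d(B,A_0)<1/4\}$ to $\mathbb C\setminus\{0\}$. The norms $0,1,2,3^j,2\cdot3^j$ differ pairwise by at least 1. In any $B\in\mathcal B$, the norms therefore identify $p$ inner points, $q$ outer points, and one point $b_j$ of norm close to $2\cdot3^j$ for each $j$.

Align $B$ with $A_0$. Then $b_j/(2\cdot3^j)=e_j+\xi_j$, where $\sum_j|\xi_j|<1/100$. Hence the $b_j$ are linearly independent, and every non-zero vector in their span makes an angle greater than $\pi/4$ with the plane of $e_1,e_2$. So no inner or outer point lies in this span.

The orthogonal complement of the span is a plane, oriented by the sequence $b_3,\dots,b_n$. Identify this plane with $\mathbb C$, which is unique up to rotation. Project the inner and outer points to non-zero numbers $v_1,\dots,v_p$ and $w_1,\dots,w_q$, and set
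$$\psi(B)=(w_1\cdots w_q)^p/(v_1\cdots v_p)^q.$$
A rotation through $\theta$ multiplies both numerator and denominator by $e^{ipq\theta}$. So $\psi$ is well defined and continuous. Since $\psi(A_t)=e^{ipqt}\psi(A_0)$ winds once around $0$, the loop is not contractible in $\mathcal B$.

The homotopy $D((1-s)I(A_t)+sI(A_0))$ contracts the loop within distance $4\pi\lambda\mu/(pq)$ of $A_0$. Hence $\lambda\mu\ge pq/(16\pi)\ge(m-3n)^2/(64\pi)$. □

## B. Proof of the straightening theorem

We use induction on $n$. Every cloud is either thick in all directions or splits stably into two clouds of lower dimension.

Let $h_X(v)=\max_i|v\cdot x_i|$. For a standard Gaussian vector $\xi\in\mathbb R^n$, set
$$M(X)=\mathbb E\big[h_X(\xi)(\xi\xi^T-\mathrm{Id})\big].$$
This is a matrix analog of the Steiner point (Schneider, 2014). It is $C$-Lipschitz and satisfies $M(gX\sigma)=gM(X)g^T$. Let $\ell_1\ge\dots\ge\ell_n$ be its eigenvalues. For $X\ne0$, define
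$$\alpha_0(X)=\frac{\min_{|v|=1}h_X(v)}{\|X\|},\qquad \alpha_k(X)=\frac{\ell_k-\ell_{k+1}}{\|X\|}\quad(1\le k<n).$$
All numerators are $C$-Lipschitz and vanish at $0$. Therefore
$$|\alpha_k(X)-\alpha_k(X')|\le C\|X-X'\|/\max\{\|X\|,\|X'\|\}.\tag{1}$$

**Lemma B.1** (thick or split). *There is $c=c(n)>0$ such that $\max_k\alpha_k(X)\ge5c$ for all $X\ne0$.*

***Proof of Lemma B.1.*** Assume $\|X\|=1$. The function $h_X$ is homogeneous and $\mathbb E|\xi|^3=(n+1)\mathbb E|\xi|$. Hence $\operatorname{tr}M=\mathbb Eh_X(\xi)\ge1/2$.

Let a unit vector $v$ attain $\alpha_0$. Project all columns to $v^\perp$ to get $X'$ with $\|X-X'\|=\alpha_0$. Then $h_{X'}(\xi)$ is independent of $v\cdot\xi$, so $v^TM(X')v=0$. Hence $\ell_n\le C\alpha_0$, and
$$1/(2n)\le\ell_1\le C\alpha_0+\alpha_1+\dots+\alpha_{n-1}.\qquad\square$$

The thickness of a cloud can be due to a single point, which uniform weights would miss. We use an exponential version of volume sampling (Deshpande et al., 2006). For $R=\|X\|>0$, give each tuple $f\in\{1,\dots,m\}^n$ a probability proportional to $\exp(m|\det(X_f/R)|)$. Let $w_i(X)$ be the probability that $f$ contains $i$.

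**Lemma B.2** (weights). *We have $\sum_iw_i\le n$ and $|\log w_i|\le2m$. The function $R\log w_i$, extended by $0$ at $X=0$, is $Cm$-Lipschitz. There is $\beta=\beta(n)>0$ such that $\alpha_0(X)\ge c$ implies $\sum_iw_ix_ix_i^T\succeq8\beta R^2\,\mathrm{Id}$.*

***Proof of Lemma B.2.*** A tuple contains at most $n$ indices, so $\sum_iw_i\le n$. On the sphere $R=1$, each exponent lies in $[0,m]$ and is $nm$-Lipschitz. Hence $w_i\ge e^{-m}/m$, and $\log w_i$ is $2nm$-Lipschitz there. If a function on the unit sphere is $L$-Lipschitz and bounded by $b$, its homogeneous extension is $(2L+b)$-Lipschitz. This proves the Lipschitz claim.

Now let $R=1$ and $\alpha_0\ge c$. For every proper linear subspace, some column lies at distance at least $c$ from it. A greedy choice gives a tuple with $|\det X_f|\ge c^n$. The total probability of all tuples with $|\det X_f|<c^n/2$ is at most $m^ne^{-mc^n/2}\le C$ times the probability of this one.

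So the other tuples have total probability at least $1/(1+C)$. Each has distinct entries and satisfies $X_fX_f^T\succeq\frac14c^{2n}n^{1-n}\,\mathrm{Id}$, because all eigenvalues are at most $n$. Averaging over $f$ proves the last claim. □

For a small constant $\eta=\eta(n)>0$, call a witness *$k$-regular* if $\alpha_k(X_*)\ge2c$ and $\varepsilon\le\eta\|X_*\|$. Set $\chi(t)=\min\{1,\max\{0,t\}\}$.

Property 4.2(b) implies 4.2(c) for pairs of triples with $\Delta\ge\frac12\max\{\varepsilon,\varepsilon'\}$. So we check (c) only for the remaining pairs, which we call *close*.

**Lemma B.3** (one step). *Assume Theorem 4.2 in all dimensions below $n$. If $\eta$ is small enough, then for each $k=0,\dots,n-1$ there are a feature list $F^k$ of cost $O(m^2)$ and a map $\Psi_k$, defined on the triples that have a $k$-regular witness for $F^k$. This map satisfies 4.2(a,b,c), and it satisfies 4.2(d) for common $k$-regular witnesses.*

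***Proof of Lemma B.3 for $k=0$.*** Take the three features
$$F^0(X)=\big(X^TX/R,\ (R\log w_i)_i,\ mR\big).$$
Their costs are $O(m^2)$, $O(m^2)$ and $m$. Write $T=(T_1,u,m\rho)$ and set
$$Y=X/\rho,\qquad G=(T_1+T_1^T)/(2\rho),\qquad W=\operatorname{diag}(e^{u_i/\rho}).$$

Let $R_*=\|X_*\|$ and $\tau=\varepsilon/R_*\le\eta$. Since $|\rho-R_*|\le\varepsilon/m$, we have $|u_i/\rho-\log w_i(X_*)|\le3\varepsilon/\rho=O(\tau)$. For small $\eta$, Lemma B.2 gives
$$\operatorname{tr}W\le2n,\qquad \Gamma:=YWY^T\succeq2\beta\,\mathrm{Id},\qquad \max_{i,j}|(G-Y^TY)_{ij}|=O(\tau).$$

Below, operator norms refer to the maximum norm on $\mathbb R^m$ and the Euclidean norm on $\mathbb R^n$. Then $Y^T$ and $YW$ have bounded norms, and $GW-Y^TYW$ has norm $O(\tau)$.

*A projection depending only on $T$.* On the circle $|\zeta|=\beta$, the resolvent
$$(\zeta-Y^TYW)^{-1}=\zeta^{-1}\big(\mathrm{Id}+Y^T(\zeta-\Gamma)^{-1}YW\big)$$
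is bounded. For small $\eta$, the resolvent of $GW$ exists on this circle and differs from it by $O(\tau)$. Hence the spectral projection
$$\Pi=\mathrm{Id}-\frac1{2\pi i}\oint_{|\zeta|=\beta}(\zeta-GW)^{-1}d\zeta$$
is within $O(\tau)$ of the projection $Y^T\Gamma^{-1}YW$. Projections at distance less than 1 have equal ranks, so $\Pi$ has rank $n$. It is orthogonal for the scalar product $a^TWb$, for which $GW$ is self-adjoint.

*The map.* Put $U=Y\Pi^T$. Then $\|U-Y\|=O(\tau)$, so $UWU^T\succeq\beta\,\mathrm{Id}$ and the columns of $U^T$ span the range of $\Pi$. Define
$$\Lambda=(UWU^T)^{-1}UW,\qquad H=\Lambda G\Lambda^T,\qquad \Psi_0=\rho H^{1/2}U.$$
We have $\Lambda U^T=\mathrm{Id}$ and $U^T\Lambda=\Pi$. The rows of $\Lambda$ have bounded $\ell_1$ norms, so
$$H-\mathrm{Id}=\Lambda(G-U^TU)\Lambda^T=O(\tau).$$
Thus $\Psi_0$ is well defined and satisfies (b). The formulas give (a).

*Property (c).* For close triples, $|\rho-\rho'|\le\Delta/m$ and $|u_i|=O(m\rho)$. So $Y$, the entries of $G$ and the numbers $u_i/\rho$ change by $O(\Delta/\rho)$. It follows that $\sum_i|W_{ii}-W'_{ii}|=O(\Delta/\rho)$.

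All inverses above are bounded for both triples, and the square root is Lipschitz near $\mathrm{Id}$. Hence $\Pi$, $U$, $\Lambda$ and $H^{1/2}$ change by $O(\Delta/\rho)$, and $\Psi_0$ changes by $O(\Delta)$.

*Property (d).* The Gram matrix $\Psi_0^T\Psi_0=\rho^2\Pi G\Pi^T$ depends only on $T$. So the two outputs differ by some $g\in\mathrm O(n)$. Both are within $C\varepsilon$ of $X_*$, which gives
$$cR_*\|g-\mathrm{Id}\|\le\|gX_*-X_*\|\le C\varepsilon.$$
For small $\eta$, this forces $\det g=1$. □

***Proof of Lemma B.3 for $k\ge1$.*** If $\alpha_k(X)>0$, choose $g\in\mathrm O(n)$ that maps the span of the top $k$ eigenvectors of $M(X)$ to $\mathbb R^k\times0$. Split $gX$ into its upper part $X^+\in V_k$ and lower part $X^-\in V_{n-k}$. The choice of $g$ is unique up to $\mathrm O(k)\times\mathrm O(n-k)$.

Suppose that $\alpha_k(X),\alpha_k(X')\ge c$ and $\|X-X'\|\le2\eta\|X\|$. The spectral projections $Q,Q'$ onto these spans differ by $O(\|X-X'\|/\|X\|)$, see Kato (1966). The orthogonal polar factor of $QQ'+(\mathrm{Id}-Q)(\mathrm{Id}-Q')$ maps the range of $Q'$ to that of $Q$ and is within $O(\|Q-Q'\|)$ of $\mathrm{Id}$. So, given $g$, we can choose $g'$ for $X'$ such that
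$$\|g-g'\|\le C\|X-X'\|/\|X\|,\qquad\|X^\pm-X'^\pm\|\le C_1\|X-X'\|,\tag{2}$$
where $C_1\ge1$ depends only on $n$.

Let $F_\pm,\Phi_\pm$ be given by Theorem 4.2 in dimensions $k$ and $n-k$. Set
$$F^k(X)=\chi(\alpha_k(X)/c-1)\,\big(F_+(X^+),F_-(X^-)\big),$$
which means $0$ if $X=0$ or $\alpha_k(X)\le c$. This does not depend on $g$.

An $L$-Lipschitz feature in $F_\pm$ gives a feature bounded by $L\|X\|$, and the new feature is $CL$-Lipschitz. Indeed, if $\|X-X'\|\ge\eta\max\{\|X\|,\|X'\|\}$, this follows from the bound. Otherwise it follows from (1) and (2), or from (1) alone if one cutoff vanishes. So the cost is $O(m^2)$.

For a triple with a $k$-regular witness, (1) gives $\alpha_k(X)\ge c$. The cutoff equals 1 at $X_*$. Write $T=(T^+,T^-)$. By (2), the triples $(X^\pm,T^\pm,C_1\varepsilon)$ are admissible with witnesses $X_*^\pm$. Set
$$\Psi_k(X,T,\varepsilon)=g^T\begin{pmatrix}\Phi_+(X^+,T^+,C_1\varepsilon)\\ \Phi_-(X^-,T^-,C_1\varepsilon)\end{pmatrix}.$$
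By (a) for $\Phi_\pm$, this does not depend on $g$ and satisfies (a). Property (b) is inherited. Property (c) for close triples follows from (2), because the output has norm $O(\|X\|)$.

For (d), fix $g_*$ for the common witness. Use (2) to choose $g,g'$ for $X,X'$ near $g_*$, so that $\det g=\det g'$. Each $X_*^\pm$ is then a common witness in its own dimension. By induction, the two outputs differ by $g'^Thg$ for some $h\in\mathrm{SO}(k)\times\mathrm{SO}(n-k)$. This matrix has determinant 1. □

***Proof of Theorem 4.2.*** For $n=1$, only the case $k=0$ occurs, and it needs no inductive hypothesis. In general, take $F=(F^0,\dots,F^{n-1})$ and write $T=(T^0,\dots,T^{n-1})$. Read $\rho$ from $T^0$ as above.

Let $C_0$ be a constant in (b) for all $\Psi_k$. Put $\varepsilon_k=(1+C_0)^k\varepsilon$ and take a large constant $K=K(n)$. If $\rho\le K\varepsilon$, set $\Phi=0$. Otherwise start from $X_0=X$ and define, for $k=0,\dots,n-1$,
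$$X_{k+1}=X_k+\theta_k\big(\Psi_k(X_k,T^k,\varepsilon_k)-X_k\big),\qquad\theta_k=\chi(\alpha_k(X_k)/c-3).$$
A step with $\theta_k=0$ does nothing. Finally, set
$$\Phi=\chi\big(\rho/(K\varepsilon)-1\big)X_n.$$

*The steps are defined.* Any witness has $\|X_*\|\ge(K-1)\varepsilon$. Choose $K$ so large that $\varepsilon_n\le\eta\|X_*\|$ and that, by (1), every $\alpha_j$ stays within $c$ of $\alpha_j(X_*)$ on the $\varepsilon_n$-ball around $X_*$. Suppose that $\|X_k-X_*\|\le\varepsilon_k$. If $\theta_k>0$, then $\alpha_k(X_*)\ge2c$, so $X_*$ is a $k$-regular witness for step $k$. In all cases $\|X_{k+1}-X_*\|\le\varepsilon_{k+1}$.

*Properties (a,b).* Every step is equivariant. If $\rho\ge2K\varepsilon$, then $\Phi=X_n$ is within $\varepsilon_n+\varepsilon$ of $X$. Otherwise both $X$ and $\Phi$ have norm $O(\varepsilon)$.

*Property (c).* Consider close triples, and first assume that the steps are run for both. Suppose that $X_k$ changes by $O(\Delta)$. Then $\theta_k$ changes by $O(\Delta/\varepsilon)$ by (1). The displacement $\Psi_k-X_k$ has norm $O(\varepsilon)$ whenever $\theta_k>0$, and it changes by $O(\Delta)$ if $\theta_k>0$ for both triples. Hence $X_{k+1}$ changes by $O(\Delta)$.

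The final cutoff either equals 1 for both triples, or changes by $O(\Delta/\varepsilon)$ while multiplying matrices of norm $O(\varepsilon)$. The latter estimate also covers the case when only one triple has $\rho>K\varepsilon$.

*Property (d).* By Lemma B.1, the common witness has $\alpha_k(X_*)\ge5c$ for some $k$. Then $\theta_k=1$ in both runs. By Lemma B.3, the two matrices $X_{k+1}$ differ by some $g\in\mathrm{SO}(n)$. All later steps commute with $g$, and the final cutoff depends only on $T$ and $\varepsilon$.

*Time.* The recursion makes a bounded number of calls, so there are $O(m^2)$ feature coordinates. The weights need $m^n$ determinants. The projection $\Pi$ is found by diagonalizing $W^{1/2}GW^{1/2}$. The function $h_X$ is linear on the cells of the arrangement of the hyperplanes $(x_i\pm x_j)^\perp$. So $M(X)$ is a sum of polynomially many integrals over simplicial cones. □

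## C. Proofs of the repair theorem and its consequences

***Proof of Theorem 4.4.*** Taking $\varphi=d(A_z,\cdot)$ in Definition 4.3 gives
$$d(A_z,A_{z'})\le r(z)+r(z')+d_Z(z,z').\tag{3}$$
Let $\kappa=O(m^2)$ be the cost of the list in Theorem 4.2. Note that $\kappa\ge1$.

*Merging nearby values.* Consider one feature $F:V_n\to\mathbb R^P$ of this list, with Lipschitz constant $L$. Its sorted values $s_1(A)\le\dots\le s_{|P|}(A)$ on a representative of $A$ are $L$-Lipschitz functions on CRS. So there are $L$-Lipschitz functions $y_k$ on $Z$ with $|y_k(z)-s_k(A_z)|\le Lr(z)$. Set
$$t_k(z)=\max_{j\le k}\big(y_j(z)-8jLr(z)\big).$$
Then $t_k$ is $17|P|L$-Lipschitz, and $|t_k(z)-s_k(A_z)|\le9|P|Lr(z)$.

If $s_{k+1}(A_z)-s_k(A_z)\le6Lr(z)$, then $y_{k+1}(z)-y_k(z)\le8Lr(z)$, so $t_{k+1}(z)=t_k(z)$. Applying this to all consecutive indices between $k$ and $l$ gives
$$|s_k(A_z)-s_l(A_z)|\le6Lr(z)\ \Longrightarrow\ t_k(z)=t_l(z).\tag{4}$$

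*The decoder.* If $r(z)=0$, set $D(z)=A_z$. Otherwise take a representative $X$ of $A_z$. In every feature, replace each entry equal to $s_k(A_z)$ with $t_k(z)$. By (4), ties cause no ambiguity. Call the resulting list $T$, and put $\varepsilon=9\kappa r(z)$. Then $X$ is a witness for $(X,T,\varepsilon)$, and we set
$$D(z)=[\Phi(X,T,\varepsilon)].$$
Replacing $X$ with $gX\sigma$ replaces $T$ with $T\sigma$, so $D(z)$ is well defined by 4.2(a). By 4.2(b), $d(D(z),A_z)\le C\kappa r(z)$.

*The Lipschitz bound.* Let $\delta=d_Z(z,z')$ and $r=r(z)\ge r(z')$. If $\delta\ge r/4$, the last inequality and (3) give $d(D(z),D(z'))\le C\kappa\delta$.

Otherwise $r(z')>0$. By (3), there are representatives $X,X'$ of $A_z,A_{z'}$ with $\|X-X'\|\le3r$. Let $(X,T,\varepsilon)$ and $(X',T',\varepsilon')$ be their triples.

Fix one entry $a\in P$ of one feature. Write $F(X)_a=s_k(A_z)$ and $F(X')_a=s_l(A_{z'})$. Then
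$$|s_k(A_z)-s_l(A_z)|\le|F(X)_a-F(X')_a|+|s_l(A_{z'})-s_l(A_z)|\le6Lr.$$
By (4), $T_a=t_l(z)$, while $T'_a=t_l(z')$. Therefore $\|T-T'\|_\infty\le17\kappa\delta$. Also $|\varepsilon-\varepsilon'|\le18\kappa\delta$.

Since $3r\le\varepsilon$, the matrix $X$ is a common witness for $(X,T,\varepsilon)$ and $(X',T,\varepsilon)$. By 4.2(d), $D(z)=[\Phi(X',T,\varepsilon)]$. Now 4.2(c) gives
$$d(D(z),D(z'))\le2\|\Phi(X',T,\varepsilon)-\Phi(X',T',\varepsilon')\|\le C\kappa\delta.$$
The computation uses only the features, sorting, the estimates $y_k(z)$ and one call of $\Phi$. □

The next lemma is standard; see Alt et al. (1988) for the plane.

**Lemma C.1** (time of $d$). *For fixed $n$, the distance $d$ is computable in polynomial time.*

***Proof of Lemma C.1.*** For $t\ge0$, we have $d(A,B)\le t$ exactly when, for some $g\in\mathrm{SO}(n)$, the pairs $(i,j)$ with $|gx_i-y_j|^2\le t^2$ contain a perfect matching. These conditions involve $O(m^2)$ polynomials of bounded degree in the $n^2+1$ variables $(t,g)$.

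For a fixed number of variables, a cylindrical algebraic decomposition with sample points takes polynomial time (Basu et al., 2006). Take $t$ as the first variable and test one point of each cell for a matching. The smallest feasible $t$ is attained, so it occurs among the sample points. □

***Proof of Theorem 5.1.*** In each case we give a rough decoder and apply Theorem 4.4. Note that $D(z)=A_z$ whenever $r(z)=0$.

**(a)** After rescaling, assume $L=1$. Since CRS is complete, we may assume that $S$ is closed. Set $r(z)=2d_Z(z,S)$, and let $A_z=f(s)$ for some $s\in S$ with $d_Z(z,s)\le r(z)$. The extension of McShane (1934),
$$\hat\varphi(z)=\inf_{s\in S}\big(\varphi(f(s))+d_Z(z,s)\big),$$
is 1-Lipschitz and equals $\varphi\circ f$ on $S$. So it is within $r(z)$ of $\varphi(A_z)$.

**(b)** For $\nu\in\mathcal P$, set $\hat\varphi(\nu)=\int\varphi\,d\nu$ and $r(\nu)=\iint d(A,B)\,d\nu(A)\,d\nu(B)$. These functions are 1-Lipschitz and 2-Lipschitz for EMD, respectively. Let $A_\nu$ be a support point with the smallest average distance to $\nu$. This average is at most $r(\nu)$ and bounds $|\hat\varphi(\nu)-\varphi(A_\nu)|$.

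**(c)** For $z=(A_1,\dots,A_J)$, set
$$\hat\varphi(z)=\operatorname{median}_j\varphi(A_j),\qquad r(z)=\min_i\operatorname{median}_jd(A_i,A_j).$$
Let $A_z$ be a minimizing $A_i$. Medians are 1-Lipschitz in the maximum norm, which gives the required constants. More than half of the $A_j$ lie within $r(z)$ of $A_z$, so $|\hat\varphi(z)-\varphi(A_z)|\le r(z)$. If a majority equals $A$, then $r(z)=0$ and $A_z=A$.

The time bounds follow from Theorem 4.4 and Lemma C.1. □

***Proof of Corollary 5.2.*** The choice $Z=\mathcal P$, $I(A)=\delta_A$, $D=\mathrm{Mean}$ has $\lambda\mu=O(m^2)$. Theorem 3.3 gives the matching lower bound. It applies to every Lipschitz extension of the isometry $\delta_A\mapsto A$ to $\mathcal P$, so parts (a,b) of Theorem 5.1 are optimal. □

## D. Construction of the autoencoder

A *frame* of $X$ is a pair $f\in\{1,\dots,m\}^{n-1}$, $g\in\mathrm{SO}(n)$ such that $gX_f$ is upper triangular. Let $b_1,\dots,b_{n-1}$ be its diagonal entries.

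The *$k$-tail* of a vector consists of its coordinates $k,\dots,n$. Let $R_k$ be the greatest length of a $k$-tail among the columns of $gX$. The frame is *balanced* if $b_k\ge R_k/2$ for all $k<n$.

For $u$ in the cube $\mathcal U=[-\frac1{nm},\frac1{nm}]^{n\times m}$ and a representative $X$ of $A$, define the *score*
$$S_A(u)=\max_{f,g,\sigma}\Big(\sum_{k<n}8^{n-k}b_k+\langle u,gX\sigma\rangle\Big).$$
The maximum runs over all frames and permutations, and $\langle\cdot,\cdot\rangle$ is the entrywise scalar product. The score is independent of the representative and convex in $u$. Note that $|\langle u,Y\rangle|\le\|Y\|$ for all $Y\in V_n$.

**Lemma D.1** (scores). ***(a)*** *Every maximizing frame is balanced. Balanced frames give at most $m^{n-1}$ matrices $gX$, and $S_A(u)$ is computable in polynomial time.*

***(b)*** *$|S_A(u)-S_B(u)|\le Cd(A,B)$.*

***Proof of Lemma D.1.*** **(a)** Suppose that $b_k<R_k/2$, which implies $R_k>0$. Replace $f_k$ with the index of a longest $k$-tail. Rotate the last $n-k+1$ coordinates to get a frame with $b_k=R_k$ and $b_j\ge0$ for $j>k$. Every column moves by at most $2R_k$, and the old $b_j$ with $j>k$ were at most $R_k$. So the objective increases by more than
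$$\Big(\tfrac12\,8^{n-k}-\sum_{k<j<n}8^{n-j}-2\Big)R_k>0.$$
Hence the old frame was not maximizing.

In a balanced frame, $f$ determines row $k$ of $g$ by the Gram–Schmidt process as long as $R_k>0$. If $R_k=0$, rows $k,\dots,n$ of $gX$ vanish. If this never happens for $k<n$, then $\det g=1$ determines the last row. So $f$ determines $gX$. The score is found by solving one assignment problem for each such matrix.

**(b)** Let $(f,g,\sigma)$ be maximizing for $X$. Let $X'$ represent $B$ with $\|X-X'\|=d(A,B)$. Starting from $Y=gX'$, we make $Y_f$ triangular one column at a time.

Suppose that its first $k-1$ columns are triangular and $\|Y-gX\|\le\delta_k$. The $k$-tail of column $f_k$ of $Y$ is within $\delta_k$ of $b_ke_k$. It can be moved to the ray of $e_k$ by a rotation of the last $n-k+1$ coordinates whose distance from $\mathrm{Id}$ is at most $\min\{2,2\delta_k/b_k\}$, read as 2 if $b_k=0$.

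All $k$-tails of $Y$ have length at most $2b_k+\delta_k$, so every column moves by at most $6\delta_k$. After $n-1$ steps, we get a frame $(f,g')$ of $X'$ with $\|g'X'-gX\|\le7^{n-1}d(A,B)$. Thus $S_B(u)\ge S_A(u)-Cd(A,B)$. Exchanging $A$ and $B$ finishes the proof. □

Put $\delta=1/(8n^2m^{n+2})$, and let $e_{ji}$ be the matrix units in $V_n$. For $u\in\frac12\mathcal U$, define $I_u(A)\in V_n$ by
$$I_u(A)_{ji}=\big(S_A(u+\delta e_{ji})-S_A(u)\big)/\delta.$$
By Lemma D.1, the map $I_u$ is $Cm^{n+2}$-Lipschitz. Call $u$ *good* for $A$ if
$$S_A(u+\delta e_{ji})+S_A(u-\delta e_{ji})\le2S_A(u)\quad\text{for all }j,i.\tag{5}$$

**Lemma D.2** (good parameters). ***(a)*** *If $u$ is good for $A$, then $I_u(A)$ is a representative of $A$.*

***(b)*** *For each $A$, a uniformly random $u\in\frac12\mathcal U$ is good with probability at least $3/4$.*

***(c)*** *The family of sets $\{u: u\text{ is good for }A\}$, $A\in\mathrm{CRS}$, has VC dimension $O(m^2\log m)$.*

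***Proof of Lemma D.2.*** **(a)** By convexity and (5), $S_A$ is affine on each segment between $u\pm\delta e_{ji}$. Any maximizing matrix $gX\sigma$ at $u$ is a subgradient of $S_A$. Its entries therefore equal the slopes on these segments, so $I_u(A)=gX\sigma$.

**(b)** Fix all entries of $u$ except $u_{ji}$. The score is convex and piecewise linear in $u_{ji}$. Each slope is an entry in row $j$ of one of the matrices from Lemma D.1(a). So there are fewer than $m^n$ breakpoints. The chance that $u_{ji}$ is within $\delta$ of one of them is at most $2\delta m^n\cdot nm$. Summing over the $nm$ entries gives $1/4$.

**(c)** For $Q\in\mathbb R^{n\times(n-1)}$ and $E\in\mathbb R^{n\times n}$, let $\omega(Q,E)$ be the maximum of $\sum_{k<n}8^{n-k}(gQ)_{kk}+\operatorname{tr}(gE)$ over all $g\in\mathrm{SO}(n)$ with $gQ$ upper triangular. Then
$$S_A(u)=\max_{f,\sigma}\omega(X_f,X\sigma u^T).$$
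By the Tarski–Seidenberg theorem, the inequality $\omega(Q_1,E_1)+\omega(Q_2,E_2)\le2\omega(Q_3,E_3)$ is decided by the signs of a finite list of polynomials that depends only on $n$.

For fixed $u$, condition (5) is a Boolean combination of $nm(m^{n-1}m!)^3$ such inequalities, whose arguments are linear in $X$. So it is decided by the signs of $s=\exp(O(m\log m))$ polynomials of bounded degree in the $nm$ entries of $X$.

By Warren's bound, $a\ge k$ polynomials of degree at most $b$ in $k$ variables have at most $(8eab/k)^k$ sign patterns; see Goldberg & Jerrum (1995). If $v$ values of $u$ are shattered, then $2^v\le(Csv)^{nm}$. Hence $v=O(m^2\log m)$. □

***Proof of Theorem 5.3.*** We use the theorem of Vapnik & Chervonenkis (1971). For a family of VC dimension at most $v$, a sample of size $O(v)$ estimates the probabilities of all its sets within $1/20$, with probability at least $0.99$.

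Draw $u_1,\dots,u_J$ independently and uniformly from $\frac12\mathcal U$, for a suitable odd $J=O(m^2\log m)$. By Lemma D.2, with probability at least $0.99$, every $A$ has at least $0.7J$ good parameters among them. Set
$$I(A)=\big(I_{u_1}(A),\dots,I_{u_J}(A)\big),\qquad D(z)=\mathrm{Vote}([z_1],\dots,[z_J]).$$

After fewer than $J/5$ blocks are changed, more than half of the blocks still represent $A$. This proves (a).

Any two classes $A,B$ share a good parameter $u_j$. The corresponding blocks are representatives, so $d(A,B)\le\|I_{u_j}(A)-I_{u_j}(B)\|$. The upper bound in (b) holds for every block.

Parts (c,d) follow from Theorem 5.1(c) and Lemma D.1(a). □
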